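# Multiscale Momentum Accelerates Q-value Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Momentum lowers the exponent of the condition number in convex optimization. This paper shows that it can also lower the exponent of the horizon $H=1/(1-\gamma)$ for the nonlinear Bellman optimality operator. We add $m$ momentum buffers, with memory lengths $1,2,4,\dots$ and fixed weights, to Q-value iteration. Under a smoothing condition on the transition kernel, the iteration converges globally in the supremum norm, and each buffer multiplies the rate by a constant larger than one. With $O(\log H)$ buffers it reaches accuracy $\varepsilon$ in $O(H^{\theta}\log(H/\varepsilon))$ Bellman evaluations, where $\theta<1$ does not depend on the numbers of states and actions. The condition holds for uniformly elliptic controlled diffusions and stochastic games on a grid, in every dimension and with arbitrarily rough coefficients. We prove two lower bounds on the same class. A stationary method with $p$ tables gains at most a factor $e^{O(p)}$, so logarithmic memory is necessary. Moreover, no fixed schedule achieves an exponent below one uniformly in the dimension and the ellipticity.

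## I. INTRODUCTION

Q-learning and value iteration solve a discounted control problem by repeatedly applying a Bellman operator. Even without sampling noise, they need on the order of $H=1/(1-\gamma)$ sweeps to halve the error. Gradient descent depends in the same way on the condition number, and there momentum replaces this number by its square root [17], [18]. It is natural to ask whether past iterates can also improve the power of $H$.

Speedy Q-learning [2] uses two consecutive iterates. Weng, Zhao, Xiong and Zhang [22] combined heavy-ball and Nesterov terms in an accelerated Q-learning (AQL) scheme, studied further in [21]. They observed speed-ups on grid worlds and control tasks. Their theorem assumes bounded iterates and gives a rate of the same order as that of [2]. The statistical side of the problem has since been settled up to logarithms by other model-free methods [9], [23]. Our subject is the number of Bellman evaluations.

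Some structure is needed to reduce this number. Goyal and Grand-Clément [8] showed that first-order methods cannot improve on the rate of value iteration over all Markov decision processes (MDPs). Anchoring [14] improves the decay of the Bellman residual, but not the power of $H$.

The known gains in the exponent concern policy evaluation, where the operator is affine. They hold for reversible chains [8] and under the spectral conditions of Akian, Gaubert, Qu and Saadi [1]. The latter authors leave open the convergence of their method on large classes of MDPs, and note that their conditions have no known nonlinear analogue.

For control, D. Lee [13] proved that a small, instance-dependent heavy-ball term strictly improves the convergence factor under a gap condition. Results for non-gradient operators in optimization are local [3], or use Euclidean monotonicity and a splitting of the operator [15]. Large speed-ups from momentum have been observed numerically for nonlinear elliptic equations [20].

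This paper makes three contributions.

1. We give a time-invariant momentum scheme, and a condition on the transition kernel under which it converges globally in $O(H^\theta\log(H/\varepsilon))$ steps with $\theta<1$. The scheme uses no safeguard and no frozen policy. Boundedness of the iterates is proved rather than assumed.
2. We verify the condition for uniformly elliptic grid worlds, which include standard discretizations of Hamilton–Jacobi–Bellman and Isaacs equations. To our knowledge, no momentum iteration was known to lower the exponent of $H$ on this class.
3. We show that on this class the best speed-up of a stationary method is exponential in the number of stored tables, up to logarithmically many tables. In particular, AQL with constant coefficients gains only a constant factor. We also show that Nesterov's exponent $1/2$ is out of reach for every fixed schedule.

Several ingredients are borrowed. Multiple momentum buffers appear in [16], and extrapolation on nested time scales in [7]. The convergence proof adapts the perturbation method of Campanato and Caffarelli [4]. It also uses the classical fact that time differences of solutions of an autonomous nonlinear parabolic equation obey the Krylov–Safonov estimate [10], [11]. The passage from eigenvalues to polynomial lower bounds follows the theory of semi-iterative methods [5].

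Section II fixes notation. Section III presents the scheme and its convergence theorem. Section IV treats grid worlds and the lower bounds. The proofs are in the Appendix.

## II. PRELIMINARIES

### A. Q-learning

Let $(\mathcal X,\mathcal U,P,R,\gamma)$ be an MDP with arbitrary real rewards, and let $\|\cdot\|$ be the supremum norm. Write $(PV)(x,u)=\sum_yP(y|x,u)V(y)$ and $(\mathcal MQ)(x)=\max_uQ(x,u)$. The Bellman operators on Q-functions and on value functions are

$$\mathcal TQ=R+\gamma P\mathcal MQ,\qquad \mathcal SV=\mathcal M(R+\gamma PV).$$

Their fixed points are $Q^\star$ and $V^\star=\mathcal MQ^\star$.

We use only two properties of the maximum: it is monotone, and it commutes with the addition of constants. At each state it may be replaced by any function of $Q(x,\cdot)$ with these properties, such as a minimum, a log-sum-exp, or the value of a matrix game. Our upper bounds therefore cover zero-sum stochastic games.

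A stochastic matrix on $\mathcal X$ is *admissible* if each row $x$ is a convex combination of the distributions $P(\cdot|x,u)$. The two properties place $(\mathcal SV-\mathcal SV')(x)$ between the minimum and the maximum over $u$ of $\gamma P(V-V')(x,u)$. Hence for all $V,V'$ there is an admissible $\tilde P$ with

$$\mathcal SV-\mathcal SV'=\gamma\tilde P(V-V').\tag{1}$$

Q-learning replaces $\mathcal TQ_k$ by a sampled estimate, which we write as $\mathcal TQ_k+\xi_k$. Our convergence theorem holds for every error sequence $\xi_k$. The case $\xi_k=0$ is Q-value iteration.

### B. Momentum-based accelerated Q-learning

With exact evaluations and residuals $\Delta_k=\mathcal TQ_k-Q_k$, the AQL update of [22] is

$$Q_{k+1}=Q_k+a\Delta_k+ab(\Delta_k-\Delta_{k-1})+(b+c)(Q_k-Q_{k-1}),\tag{2}$$

where the scalars $a,b,c$ may follow a schedule in $k$. It contains heavy-ball and Nesterov value iteration, and is close to the PID scheme of [6]. For fixed coefficients, its momentum has a single memory length.

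## III. MULTISCALE ACCELERATED Q-LEARNING

The multiscale scheme (MAQL) keeps a moving average of the increments for each dyadic memory length.

> **Algorithm 1: MAQL**
>
> **Input:** $Q_0$, a parameter $\delta\in(0,1)$, and the number $m$ of buffers.
>
> Set $M^j_0=0$ for $0\le j<m$. For $k=0,1,2,\dots$ compute
> $$Q_{k+1}=\mathcal TQ_k+\xi_k+\sum_{j=0}^{m-1}\delta(1-\delta)^jM^j_k,$$
> $$M^j_{k+1}=(1-2^{-j})M^j_k+2^{-j}(Q_{k+1}-Q_k),\qquad 0\le j<m.$$

Each step uses one Bellman evaluation, and $m+1$ tables are stored. The case $m=1$ is the heavy-ball method.

To see why the buffers help, consider a window of $2^l$ steps. The buffers with $j\ge l$ hardly move, so they act as a change of reward. The buffers with $j<l$ track the current increment and have total weight $1-(1-\delta)^l$. On this window MAQL therefore resembles value iteration running $(1-\delta)^{-l}$ times faster.

This picture requires the increments to vary regularly, although the greedy policy may switch at every step. Proving that regularity is the main task.

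### A. Convergence Rate Analysis of MAQL

**Assumption 1.** The sets $\mathcal X$ and $\mathcal U$ are finite.

Their sizes will not enter any bound. The next assumption says that every time-varying policy smooths functions.

**Assumption 2.** There are constants $K\ge1$ and $\alpha\in(0,1]$, and seminorms $[\cdot]_1\le[\cdot]_2\le\dots\le2\|\cdot\|$ on $\mathbb R^{\mathcal X}$, with the following property. If $w_{r+1}=P_rw_r$ with admissible matrices $P_r$, then for all integers $1\le s\le t\le H$,

$$\|w_t-w_{t-s}\|+[w_t]_s\le K\big((s/t)^\alpha+(t/H)^\alpha\big)[w_0]_t.\tag{3}$$

On a grid, $[f]_t$ will be the oscillation of $f$ over distance $\sqrt t$. The assumption involves neither the rewards nor the iterates, and it does not require reversibility. It takes the place of the spectral conditions used for policy evaluation.

Its first consequence is that approximate value iteration has regular increments, whatever the reward.

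**Lemma 1.** Let Assumptions 1 and 2 hold, and let $s,t$ be integers with $2\le2s\le t\le H$. Suppose that $\|U_{r+1}-\mathcal SU_r-B\|\le\eta$ for $0\le r<t$, with one fixed $B\in\mathbb R^{\mathcal X}$. Put $g=U_1-U_0$. Then

$$\|U_t-2U_{t-s}+U_{t-2s}\|+[U_t-U_{t-s}]_s\le Cs\big((s/t)^\alpha[g]_t+(t/H)^\alpha\|g\|\big)+Ct\eta,$$

where $C$ depends only on $K$.

Regular increments make MAQL close to a sped-up value iteration on every window. Lemma 1 turns this closeness back into regularity on shorter windows. For small $\delta$ the two estimates close, which gives the main result.

**Theorem 1.** Let Assumptions 1 and 2 hold. There are $\delta_0>0$, $H_0\ge2$ and $C$, depending only on $K$ and $\alpha$, with the following property. Let $H\ge H_0$, $0<\delta\le\delta_0$ and $(2/(1-\delta))^m\le H$, and put

$$\kappa=\frac{(1-\delta)^{-m}}{2H}.$$

Then for every $Q_0$, every error sequence and every $n\ge1$, MAQL satisfies

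$$\|Q_n-Q^\star\|\le CH^2\Big(e^{-\kappa n}\|Q_0-Q^\star\|+\max_{0\le k<n}e^{-\kappa(n-k)}\|\xi_k\|\Big).\tag{4}$$

For the largest permitted $m$, we have $m\le\log_2H$ and $\kappa\ge H^{-\theta}/4$, where

$$\theta=\frac{\log2}{\log(2/(1-\delta))}<1.$$

With exact evaluations, the error then falls by a factor $\varepsilon$ within $O(H^\theta\log(H/\varepsilon))$ steps. Inequality (4) also shows that bounded errors produce bounded iterates.

## IV. APPLICATION TO GRID WORLDS

### A. Controlled Diffusions and Games on a Grid

A *grid world with parameters $(d,\lambda,\mu)$* has cells $\{1,\dots,L\}^d$, with $L$ arbitrary. Under action $u$ at cell $x$, the agent takes a step $z\in\{0,\pm e_1,\dots,\pm e_d\}$ with probability $p(z|x,u)$, where

$$p(z|x,u)\ge\lambda>0,\qquad |p(e_i|x,u)-p(-e_i|x,u)|\le\mu.\tag{5}$$

The boundary is of one of three kinds:

- *periodic*;
- *reflecting*: a step out of the box leaves the agent in place;
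- *absorbing*: such a step leads to one extra terminal state.

The probabilities may depend on $(x,u)$ in any way consistent with (5). Thus actions control both the drift and the variance, and different policies may have very different stationary distributions.

**Theorem 2.** Every grid world with $\mu^2H\le\Lambda$ satisfies Assumption 2, with $K$ and $\alpha$ depending only on $(d,\lambda,\Lambda)$. Consequently, for $H\ge H_0$, MAQL with $O(\log H)$ buffers reduces the error by a factor $\varepsilon$ in $O(H^\theta\log(H/\varepsilon))$ exact Bellman evaluations. The exponent $\theta<1$, the parameter $\delta$ and all constants depend only on $(d,\lambda,\Lambda)$.

The condition $\mu^2H=O(1)$ is the diffusive scaling. Consider a discounted controlled diffusion with bounded drift and bounded, uniformly positive diagonal covariance. Its Markov chain approximation [12] with mesh $h$ has $H\asymp h^{-2}$ and $\mu=O(h)$. Theorem 2 lowers the number of sweeps from $h^{-2}$ to $h^{-2\theta}$, up to a logarithm, without any continuity of the coefficients.

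A larger drift can be handled by restarts.

**Corollary 1.** Let $\mu$ be arbitrary, $\tau=\min\{H,\mu^{-2}\}$ and $\varepsilon\le1/2$. A restarted form of MAQL reduces the error by a factor $\varepsilon$ in

$$O\big(H\,\tau^{-(1-\theta)}\log(2H)\log(1/\varepsilon)\big)$$

exact evaluations. Here we take $\mu\le1$, and $\theta<1$ and the constant depend only on $(d,\lambda)$.

The gain disappears when $\mu$ is of order one. This is to be expected: the agent then travels a distance of order $H$ within the horizon, while one sweep carries information across one cell.

### B. Comparison with AQL and Other Fixed Schemes

We now ask whether fewer buffers, or a universal exponent, would be possible. Both questions have negative answers already for one action.

A *fixed-coefficient method* has the form

$$Q_{k+1}=Q_0+\sum_{j\le k}c_{kj}(\mathcal TQ_j-Q_j),$$

where the real numbers $c_{kj}$ may depend on $\gamma,d,\lambda$ but not on the instance. This includes MAQL, anchoring, and (2) with any schedule.

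A *stationary method with $p$ tables* updates a $p$-tuple $Y_k$ of tables by

$$Q_k=\mathbf c^\top Y_k,\qquad Y_{k+1}=\mathbf AY_k+\mathbf b\,(\mathcal TQ_k-Q_k).$$

Here $\mathbf A\in\mathbb R^{p\times p}$ and $\mathbf b,\mathbf c\in\mathbb R^p$ may depend on $\gamma,d,\lambda$. We require $1$ to be an eigenvalue of $\mathbf A$, since otherwise the method cannot rest at a nonzero $Q^\star$. With one action the update is affine. Its *convergence factor* $\varrho$ on a class of instances is the supremum of the spectral radii of its linear parts.

**Theorem 3.** For every $\varphi\in(0,\pi/2)$ there are $d$, $\lambda>0$ and $t_0>0$ such that the following hold, for every $\gamma$, on the class of periodic one-action grid worlds with parameters $(d,\lambda,0)$.

**(a)** If a fixed-coefficient method satisfies $\|Q_k-Q^\star\|\le\frac12\|Q_0-Q^\star\|$ on every instance, then

$$k\ge0.3\,\big(t_0(H-1)\big)^{\pi/(2\pi-2\varphi)}.$$

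**(b)** Every stationary method with $p$ tables has

$$1-\varrho\le\frac{4e^{80p/\varphi}}{t_0(H-1)}.$$

The exponent in (a) exceeds $1/2$ and tends to $1$ as $\varphi\to\pi/2$. So the exponent in Theorem 2 must depend on the parameters of the class.

Part (b) shows that AQL with constant coefficients, which needs at most three tables, gains only a constant factor. The same holds for the schemes of any fixed degree in [1].

In contrast, MAQL has $p=m+1$ and $\varrho\le e^{-\kappa}$. This follows from (4), because nonzero initial buffers act as errors of size $O(e^{-\kappa k})$. Hence, on these classes and in the range of $m$ allowed by Theorem 1, the best speed-up with $m+1$ tables satisfies

$$\tfrac14(1-\delta_0)^{-m}\ \le\ \sup_{\text{methods}}H(1-\varrho)\ \le\ Ce^{Cm}.$$

For stationary methods, $\Theta(\log H)$ tables are therefore necessary and sufficient for a polynomial speed-up.

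## V. CONCLUSION

Momentum with fixed coefficients can lower the exponent of the horizon for the Bellman optimality operator, globally and in the supremum norm. On uniformly elliptic grid worlds, a stationary method needs logarithmically many tables to do so, and MAQL uses no more than that.

The result has limits. The constant $\delta_0$ comes from a regularity estimate and may be very small, and we have not determined the best exponent for given $(d,\lambda)$. The theorems count Bellman evaluations and do not improve sample complexity. Grids with isolated holes, such as the FrozenLake task used in [22], are not covered by Theorem 2. Extending the analysis to such grids, and to optimal stopping, remains open.

## REFERENCES

[1] M. Akian, S. Gaubert, Z. Qu and O. Saadi. Multiply accelerated value iteration for non-symmetric affine fixed point problems and application to Markov decision processes. arXiv:2009.10427.

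[2] M. G. Azar, R. Munos, M. Ghavamzadeh and H. J. Kappen. Speedy Q-learning. *NIPS*, 2011.

[3] W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien and G. Gidel. Accelerating smooth games by manipulating spectral shapes. *AISTATS*, 2020.

[4] L. A. Caffarelli. Interior a priori estimates for solutions of fully non-linear equations. *Ann. of Math.*, 130:189–213, 1989.

[5] M. Eiermann and W. Niethammer. On the construction of semi-iterative methods. *SIAM J. Numer. Anal.*, 20:1153–1160, 1983.

[6] A.-M. Farahmand and M. Ghavamzadeh. PID accelerated value iteration algorithm. *ICML*, 2021.

[7] C. W. Gear and I. G. Kevrekidis. Telescopic projective methods for parabolic differential equations. *J. Comput. Phys.*, 187:95–109, 2003.

[8] V. Goyal and J. Grand-Clément. A first-order approach to accelerated value iteration. *Oper. Res.*, 71(2):517–535, 2023.

[9] Y. Jin, I. Karmarkar, A. Sidford and J. Wang. Truncated variance reduced value iteration. arXiv:2405.12952.

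[10] N. V. Krylov and M. V. Safonov. A certain property of solutions of parabolic equations with measurable coefficients. *Math. USSR Izv.*, 16:151–164, 1981.

[11] H.-J. Kuo and N. S. Trudinger. Local estimates for parabolic difference operators. *J. Differential Equations*, 122:398–413, 1995; and Evolving monotone difference operators on general space-time meshes. *Duke Math. J.*, 91:587–607, 1998.

[12] H. J. Kushner and P. Dupuis. *Numerical Methods for Stochastic Control Problems in Continuous Time*. Springer, 2001.

[13] D. Lee. Spectral analysis of heavy-ball Q-value iteration. arXiv:2607.22627.

[14] Jongmin Lee and E. K. Ryu. Accelerating value iteration with anchoring. *NeurIPS*, 2023.

[15] Jaewook Lee, E. K. Ryu and C. Yun. Nesterov acceleration with operator decomposition. arXiv:2604.11105.

[16] J. Lucas, S. Sun, R. Zemel and R. Grosse. Aggregated momentum: stability through passive damping. *ICLR*, 2019.

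[17] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[18] B. T. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.*, 4(5):1–17, 1964.

[19] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[20] H. Schaeffer and T. Y. Hou. An accelerated method for nonlinear elliptic PDE. *J. Sci. Comput.*, 69:556–580, 2016.

[21] B. Weng, H. Xiong, L. Zhao, Y. Liang and W. Zhang. Momentum Q-learning with finite-sample convergence guarantee. arXiv:2007.15418.

[22] B. Weng, L. Zhao, H. Xiong and W. Zhang. Momentum-based accelerated Q-learning. arXiv:1910.11673.

[23] Optimal model-free sample complexity for time-homogeneous MDPs. arXiv:2612.20059.

## APPENDIX

### Discrete Krylov–Safonov Estimate

We use the following special case of the Hölder estimate of Kuo and Trudinger [11]. Distances in $\mathbb Z^d$ are $\ell_1$ distances.

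**Lemma 2.** Suppose that $\bar w_{r+1}(x)=\sum_z\bar p_r(z|x)\bar w_r(x+z)$ for $x\in\mathbb Z^d$ and $0\le r<t$. Here $\bar p_r(\cdot|x)$ is a probability distribution on $\{0,\pm e_1,\dots,\pm e_d\}$ with $\bar p_r(z|x)=\bar p_r(-z|x)\ge\lambda$. There are $C$ and $\alpha_0>0$, depending only on $(d,\lambda)$, such that

$$|\bar w_r(x)-\bar w_t(x_0)|\le C(s/t)^{\alpha_0}\max_{0\le r'\le t,\ |y-x_0|\le2\sqrt t}|\bar w_{r'}(y)|$$

whenever $1\le s\le t$, $t-s\le r\le t$ and $|x-x_0|\le\sqrt s$.

### Proof of Lemma 1

Let $h_0=U_0$ and $h_{r+1}=\mathcal Sh_r+B$. Since $\mathcal S$ is nonexpansive, $\|U_r-h_r\|\le r\eta$. By (1), $h_{r+1}-h_r=\gamma^rw_r$, where $w_{r+1}=P_rw_r$ with admissible $P_r$ and $\|w_0-g\|\le\eta$.

Let $t-s\le r<t$, so that $r\ge t/2\ge s$. By (3),

$$\|w_r-w_{r-s}\|+[w_r]_s\le2K(s/t)^\alpha[w_0]_t+2K(t/H)^\alpha\|w_0\|.$$

We also have $|\gamma^r-\gamma^{r-s}|\le s/H\le(t/H)^\alpha$ and $\|w_{r-s}\|\le\|w_0\|$. Summing over these $s$ values of $r$ gives

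$$\|h_t-2h_{t-s}+h_{t-2s}\|+[h_t-h_{t-s}]_s\le Cs\big((s/t)^\alpha[w_0]_t+(t/H)^\alpha\|w_0\|\big).$$

Replacing $w_0$ by $g$ and $h$ by $U$ costs at most $Ct\eta$. ∎

### Proof of Theorem 1

In this proof $C$ denotes constants that depend only on $K$ and $\alpha$. They do not depend on $\delta$, or on the integers $p,q$ chosen below.

**Notation.** Put

$$a_j=(1-\delta)^{\min(j,m)},\quad c_j=a_j-a_{j+1},\quad J=\lfloor\log_2(Ha_m)\rfloor,\quad\beta=\alpha/2,\quad\rho_j=2^{\beta(j-J)}.$$

The $c_j$ are the weights in Algorithm 1. They vanish for $j\ge m$, and they satisfy $c_j\le\delta a_j$ and $\sum_{j<l}c_j=1-a_l$. The hypothesis on $m$ gives $J\ge m$. Therefore

$$2^J\le Ha_J<2^{J+1},\qquad\kappa a_J=\frac1{2H},\qquad\kappa\le2^{-J-1}.\tag{6}$$

We take $\delta_0$ so small that $(1-\delta)^{-1}\le2^{\beta/2}$. Then

$$a_j\rho_j\le2^{-\beta(l-j)/2}a_l\rho_l\quad(j\le l),\qquad a_l\rho_l\ge\rho_0\ge1/H.\tag{7}$$

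Since $a_J\ge2^{-J}$, (6) gives $4^J>H/2$. Thus $J$ can be made as large as needed by the choice of $H_0$.

Fix $n$. Extend $Q_k$ by $Q_0$ for $k<0$, and for a sequence $Y$ write $\|Y\|_*=\sup_{k\le n}e^{\kappa k}\|Y_k\|$. All such suprema below are finite. By (6), a delay of $O(2^J)$ steps changes the weight $e^{\kappa k}$ by a bounded factor. We use this fact without further mention.

For a sequence $Y$ that is constant for $k\le0$, and for $0\le j\le J$, define

$$M^j_k[Y]=\sum_{s\ge0}2^{-j}(1-2^{-j})^s(Y_{k-s}-Y_{k-s-1}).$$

The buffers of Algorithm 1 are $M^j_k[Q]$. Summation by parts gives

$$M^j_k[Y]=2^{-j}\Big(Y_k-\sum_{s\ge0}2^{-j}(1-2^{-j})^sY_{k-1-s}\Big).$$

As $\kappa\le2^{-j-1}$, it follows that $\|M^j[Y]\|_*\le C2^{-j}\|Y\|_*$.

**Reduction to value functions.** Let $V_k=\mathcal MQ_0$ for $k\le0$, and define

$$V_{k+1}=\mathcal MQ_k+\sum_jc_jM^j_k[V],\qquad E_k=Q_k-R-\gamma PV_k.$$

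The first identity holds for negative $k$ as well. We have $E_0=Q_0-\mathcal TQ_0$, and $E_{k+1}=\xi_k+\sum_jc_jM^j_k[E]$ for $k\ge0$. Put

$$Z=\|Q_0-Q^\star\|+\max_{0\le k<n}e^{\kappa k}\|\xi_k\|.$$

Then $\|E\|_*\le CZ+C\delta\|E\|_*$, so $\|E\|_*\le CZ$ for small $\delta_0$.

From now on $M^j_k$ means $M^j_k[V]$. Since $\mathcal M$ is nonexpansive, for all integers $k$,

$$V_k=\mathcal SV_{k-1}+\sum_jc_jM^j_{k-1}+\zeta_k,\qquad\|\zeta\|_*\le CZ.\tag{8}$$

Also $\|Q_n-Q^\star\|\le\|E_n\|+\|V_n-V^\star\|$. It therefore suffices to prove

$$D:=\|V-V^\star\|_*\le CH^2Z.$$

Let $v_k=V_k-V_{k-1}$, $\nu=\|v\|_*$ and $A^i_k=2^{-i}(V_k-V_{k-2^i})$. With $\tau_i=\lfloor2^i/a_i\rfloor$, we measure the regularity of the increments by

$$\Omega_i=\sup_{k\le n}e^{\kappa k}\big(\|A^i_k-A^i_{k-2^i}\|+[A^i_k]_{\tau_i}\big),\qquad N=\max_{0\le i\le J}\Omega_i/\rho_i.$$

Two lemmas prepare the main estimate. The first passes from averaged increments to the increments themselves.

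**Lemma 3.** For $0\le j\le J$, $k\le n$ and $0\le s\le2^j$,

$$\|v_k-A^j_k\|+[v_k]_{\tau_j}+\|v_k-v_{k-s}\|+\|v_k-M^j_{k-1}\|\le CN\rho_je^{-\kappa k}.$$

*Proof.* We have $A^0=v$ and $A^i_k-A^{i+1}_k=\frac12(A^i_k-A^i_{k-2^i})$. Summing over $i<j$ bounds the first term, because $\sum_{i\le j}\rho_i\le C\rho_j$. The second term is at most $[A^j_k]_{\tau_j}+2\|v_k-A^j_k\|$.

For $s=2^j$, bound the third term by passing through $A^j_k$ and $A^j_{k-2^j}$. For smaller $s$, expand $s$ in binary and sum the resulting geometric series.

For arbitrary $s\ge1$, cutting the lag into pieces of length at most $2^j$ now gives

$$\|v_k-v_{k-s}\|\le C\lceil s/2^j\rceil e^{\kappa s}N\rho_je^{-\kappa k}.$$

Finally, $M^j_{k-1}$ is the average of $v_{k-s}$ over $s\ge1$ with weights $2^{-j}(1-2^{-j})^{s-1}$. The average of $\lceil s/2^j\rceil e^{\kappa s}$ under these weights is bounded, because $\kappa\le2^{-j-1}$. ∎

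The second lemma compares MAQL with value iteration run at speed $1/a$. Let $V(\sigma)$, $\sigma\in\mathbb R$, be the piecewise linear interpolation of $V_k$.

**Lemma 4.** Let $0<a\le1$, $0\le l\le J$, $\sigma\le n$ and $k=\lceil\sigma\rceil$. Then

$$V(\sigma)=\mathcal SV(\sigma-a)+(a-a_l)v_k+B^{\rm fast}_k+B^{\rm slow}_k+\zeta_k+I(\sigma),\tag{9}$$

where $B^{\rm fast}_k=\sum_{j<l}c_j(M^j_{k-1}-v_k)$ and $B^{\rm slow}_k=\sum_{j\ge l}c_jM^j_{k-1}$. For $0\le s\le2^l$,

$$\|B^{\rm fast}_k\|+\|B^{\rm slow}_k-B^{\rm slow}_{k-s}\|\le C\delta a_l\rho_lNe^{-\kappa k}.\tag{10}$$

The remainder satisfies

$$\|I(\sigma)\|\le C(\rho_0N+\nu/H)e^{-\kappa k},\tag{11}$$

and $I(\sigma)=0$ if $a=1$ and $\sigma$ is an integer.

*Proof.* Let $F(V)=\mathcal SV-V$. By (8), the four middle terms on the right of (9) sum to $av_k-F(V_{k-1})$. Hence (9) holds with

$$I(\sigma)=\big(V(\sigma)-V(\sigma-a)-av_k\big)-\big(F(V(\sigma-a))-F(V_{k-1})\big).$$

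This vanishes if $a=1$ and $\sigma=k$.

In general, the first bracket has norm at most $\|v_k-v_{k-1}\|$. By (1), the second equals $\gamma\tilde Pg-g$, where $g=V(\sigma-a)-V_{k-1}$ is a multiple of $v_k$ or $v_{k-1}$ by a factor in $[-1,1]$. By (3) with $s=t=1$, its norm is at most $2K[g]_1+\|g\|/H$. Lemma 3 with $j=0$ gives (11).

Lemma 3 and (7) give

$$e^{\kappa k}\|B^{\rm fast}_k\|\le C\delta N\sum_{j<l}a_j\rho_j\le C\delta a_l\rho_lN.$$

Since $M^j_k-M^j_{k-1}=2^{-j}(v_k-M^j_{k-1})$, Lemma 3 also gives

$$e^{\kappa k}\|B^{\rm slow}_k-B^{\rm slow}_{k-s}\|\le C\delta N\sum_{l\le j<m}a_j2^{l-j}\rho_j\le C\delta a_l\rho_lN.$$

The last step uses $a_j\le a_l$ and $\beta\le1/2$. ∎

We now prove the theorem in two steps.

**Step 1: the distance to $V^\star$ controls the regularity.** Let $p,q\ge1$ be integers to be fixed below. Assume that $J\ge p+q$ and

$$(1-\delta)^{-(p+q)}<1+2^{-q}.\tag{12}$$

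In particular $\delta<2^{-q}$. Fix $0\le i\le J-p$ and $k\le n$, and set

$$l=i+p,\qquad s=\lfloor2^i/a_l\rfloor,\qquad a=2^i/s,\qquad t=2^ps.$$

Then $a_l\le a\le1$, $s\ge\tau_i$ and $t\le\tau_l$. By (6), $t/H\le2^{l-J}$. There are two cases.

- If $i\le q$, then (12) gives $s=2^i$, $a=1$ and $a-a_l\le2^{-q}a$.
- If $i>q$, then $a-a_l=a(1-a_ls/2^i)\le2^{-q}a$, and (7) gives $\rho_0\le2^{-\beta q/2}a\rho_l$.

Define $U_r=V(k-2^l+ra)$ for $0\le r\le t$, so that $U_t=V_k$. Let $B=(a-a_l)v_k+B^{\rm slow}_k$. Apply (9) at each of the times $k-2^l+ra$, $r\ge1$. In the first case these times are integers and the remainder $I$ vanishes. In both cases, Lemma 3, (7), (10) and (11) show that $\|U_{r+1}-\mathcal SU_r-B\|\le\eta$, where

$$\eta=Ce^{-\kappa k}a\rho_l\big(2^{-\beta q/2}N+\nu+HZ\big).$$

Now apply Lemma 1. Here $g=av_{k-2^l+1}$ and $sa=2^i$, and

$$U_t-U_{t-s}=2^iA^i_k,\qquad U_{t-s}-U_{t-2s}=2^iA^i_{k-2^i}.$$

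Lemma 3 bounds $[g]_t$ by $CaN\rho_le^{-\kappa k}$, and $(t/H)^\alpha\le\rho_l$. Dividing by $2^i$ and taking the weighted supremum over $k$, we get

$$\Omega_i\le C\rho_l\Big(2^{-\alpha p}N+\nu+2^p\big(2^{-\beta q/2}N+\nu+HZ\big)\Big).$$

Since $\rho_l=2^{\beta p}\rho_i$ and $\alpha=2\beta$,

$$\Omega_i/\rho_i\le C2^{-\beta p}N+C4^p\big(2^{-\beta q/2}N+\nu+HZ\big)\qquad(i\le J-p).\tag{13}$$

For the remaining levels, the direct bound $\Omega_i\le C2^{-i}D$ gives

$$\Omega_i/\rho_i\le C4^p2^{-J}D\qquad(J-p<i\le J).\tag{14}$$

Lemma 3 with $j=J-q$ gives

$$\nu\le\|A^{J-q}\|_*+C2^{-\beta q}N\le C2^{q-J}D+C2^{-\beta q}N.\tag{15}$$

Combining (13)–(15),

$$N\le C\big(2^{-\beta p}+4^p2^{-\beta q/2}\big)N+C4^p2^q\big(2^{-J}D+HZ\big).$$

Fix $p$, and then $q$, so that the coefficient of $N$ on the right is at most $1/2$. Together with (15), this yields

$$N+\nu\le C_1\big(2^{-J}D+HZ\big),\tag{16}$$

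where $p$, $q$ and $C_1$ depend only on $K$ and $\alpha$.

**Step 2: the regularity controls the distance.** Apply Lemma 4 with $l=J$ and $a=a_J$. Then $B^{\rm slow}=0$, because $J\ge m$. By (6) and (7), both $\rho_0$ and $1/H$ are at most $2^{-\beta J/2}a_J$. Hence for all $\sigma\le n$,

$$e^{\kappa\sigma}\|V(\sigma)-\mathcal SV(\sigma-a_J)\|\le\eta':=Ca_J\big(\delta+2^{-\beta J/2}\big)(N+\nu)+CZ.$$

Let $D'=\sup_{\sigma\le n}e^{\kappa\sigma}\|V(\sigma)-V^\star\|$, so that $D\le D'<\infty$. Since $\mathcal S$ is a $\gamma$-contraction,

$$D'\le\gamma e^{\kappa a_J}D'+\eta'\le e^{-1/(2H)}D'+\eta'.$$

Thus $D\le4H\eta'$. Using $Ha_J<2^{J+1}$ and (16),

$$2^{-J}D\le CC_1\big(\delta+2^{-\beta J/2}\big)\big(2^{-J}D+HZ\big)+CHZ.$$

Choose $\delta_0$ small and $H_0$ large, so that the earlier requirements hold and $CC_1(\delta+2^{-\beta J/2})\le1/2$. Then $D\le C2^JHZ\le CH^2Z$, which proves (4). ∎

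### Proof of Theorem 2

Here $C$ depends only on $(d,\lambda,\Lambda)$. Let $[f]_t$ be the maximum of $|f(x)-f(y)|$ over states at graph distance at most $\sqrt t$. The terminal state, if present, is adjacent to the boundary cells. Let $w_{r+1}=P_rw_r$ with admissible $P_r$. The corresponding step probabilities $p_r(z|x)$ satisfy (5), since these constraints are convex.

We first extend $w$ to $\mathbb Z^d$.

- In the periodic case, extend it periodically.
- In the reflecting case, reflect it evenly across the hyperplanes $x_i\in\frac12+L\mathbb Z$, and reflect the step probabilities.
- In the absorbing case, subtract the value at the terminal state, which is constant in time. Then reflect $w$ oddly across the hyperplanes $x_i\in(L+1)\mathbb Z$, and reflect the step probabilities. On these hyperplanes use uniform step probabilities, which preserve the value zero.

In each case the extension solves $w_{r+1}(x)=\sum_zp_r(z|x)w_r(x+z)$ with probabilities satisfying (5). Its seminorms agree with the original ones within a factor of two. So it suffices to prove (3) on $\mathbb Z^d$.

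Fix $x_0$ and $t\le H$. If $[w_0]_t=0$, then $w$ is constant. Otherwise normalize so that $w_0(x_0)=0$ and $[w_0]_t=1$. Chaining along a shortest path gives

$$|w_0(y)|\le1+2|y-x_0|/\sqrt t.$$

Let $\bar p_r(z|x)=\frac12(p_r(z|x)+p_r(-z|x))$, and let $\bar w$ solve the corresponding equation with $\bar w_0=w_0$. Then $w_r(x)=\mathbb Ew_0(X_r)$ and $\bar w_r(x)=\bar{\mathbb E}w_0(X_r)$. Here $X$ is an $r$-step walk from $x$ that uses $p_{r-1},\dots,p_0$ or $\bar p_{r-1},\dots,\bar p_0$, respectively.

For $r\le t$, the mean squared displacement under either law is at most $C(r+\mu^2r^2)\le Ct$. Hence for $|x-x_0|\le2\sqrt t$,

$$\mathbb Ew_0(X_r)^2+\bar{\mathbb E}w_0(X_r)^2\le C.\tag{17}$$

The relative entropy of one step is at most $\sum_z(p_r-\bar p_r)^2/\bar p_r\le d\mu^2/(2\lambda)$. By the chain rule, the relative entropy of the path laws $\mathbb P$ and $\bar{\mathbb P}$ is at most $Ct/H$. Relative entropy dominates $\sum(\sqrt{\mathbb P}-\sqrt{\bar{\mathbb P}})^2$. The Cauchy–Schwarz inequality and (17) therefore give

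$$|w_r(x)-\bar w_r(x)|\le C\sqrt{t/H}\qquad(r\le t,\ |x-x_0|\le2\sqrt t).$$

On the same set $|\bar w|\le C$, by (17). Lemma 2 now yields

$$|w_r(x)-w_t(x_0)|\le C\big((s/t)^{\alpha_0}+\sqrt{t/H}\big)$$

for $t-s\le r\le t$ and $|x-x_0|\le\sqrt s$. As $x_0$ is arbitrary, (3) holds with $\alpha=\min\{\alpha_0,1/2\}$. The rest follows from Theorem 1. ∎

### Proof of Corollary 1

Take the constants of Theorem 2 with $\Lambda=1$. If $\tau<H_0$, use value iteration, which is MAQL with $m=0$.

Otherwise choose $\omega\in[0,1/2]$ with $1-(1-\omega)\gamma=1/\tau$. Given the current table $\bar Q$, consider the operator $Q\mapsto(1-\omega)\mathcal TQ+\omega\bar Q$. It is a Bellman operator with the same kernel and with horizon $\tau$, and $\mu^2\tau\le1$. Its fixed point $\bar Q^+$ satisfies

$$\|\bar Q^+-Q^\star\|\le\omega\tau\|\bar Q-Q^\star\|,\qquad\omega\tau=1-(1-\omega)\frac\tau H\le1-\frac\tau{2H}.$$

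In particular $\|\bar Q^+-\bar Q\|\le2\|\bar Q-Q^\star\|$. Started from $\bar Q$, MAQL therefore finds $\bar Q^+$ within $\frac{\tau}{4H}\|\bar Q-Q^\star\|$ in $O(\tau^\theta\log(2H))$ steps. Each restart multiplies the error by at most $1-\tau/(4H)$, so $\lceil(4H/\tau)\log(1/\varepsilon)\rceil$ restarts suffice. ∎

### Proof of Theorem 3

We first show that walks without drift can have strongly rotating modes at every time scale.

**Lemma 5.** For every $\varphi\in(0,\pi/2)$ there are $d$, $\lambda>0$ and $t_0>0$ such that, for every $t\in[0,t_0]$, some periodic one-action grid world with parameters $(d,\lambda,0)$ has the eigenvalues $1-te^{\pm i\varphi}$.

*Proof.* We construct the eigenfunction first and then solve for the probabilities.

*A building block.* On $\mathbb R^2$ let $g(y)=\cos y_1+\cos y_2+\cos(y_1+y_2)$. Its Hessian never vanishes, because the three cosines have no common zero. Its second derivatives in the directions $(1,0)$, $(0,1)$ and $(1,-1)$ sum to $-2g$. Hence $g>0$ where $\nabla^2g\preceq0$, and $g<0$ where $\nabla^2g\succeq0$. By compactness there is $g_0>0$ such that, for all real $c$,

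$$c\nabla^2g(y)\preceq0\quad\Longrightarrow\quad c\,g(y)\ge g_0|c|.\tag{18}$$

*The eigenfunction.* Split $y\in\mathbb R^{4M}$ into $2M$ pairs $y^{j,l}$, and identify $\mathbb R^2$ with $\mathbb C$. Define

$$h_j(y)=\sum_{l=1}^Mg(y^{j,l})\quad(j=1,2),\qquad\Psi(z)=\frac z{\sqrt{1+|z|^2}},\qquad f=\Psi\circ h.$$

We claim that for large $M$, every $y$ and every nonzero $\eta\in\mathbb R^2$,

$$\nabla^2\langle\eta,f\rangle(y)\preceq0\quad\Longrightarrow\quad\langle\eta,e^{i\varphi}f(y)\rangle>0.\tag{19}$$

Assume the left side, and let $\eta'=D\Psi(h(y))\eta$. On the kernel of $Dh(y)$, which has codimension at most two, the Hessians of $\langle\eta,f\rangle$ and $\langle\eta',h\rangle$ agree as quadratic forms. So the second Hessian has at most two positive eigenvalues.

That Hessian is block diagonal, with blocks $\eta'_j\nabla^2g(y^{j,l})$. Thus all but at most two blocks are negative semidefinite. By (18) and $|g|\le3$, for large $M$,

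$$\langle\eta',h(y)\rangle\ge\big((M-2)g_0-6\big)(|\eta'_1|+|\eta'_2|)\ge\tfrac12Mg_0|\eta'|.$$

It follows that $|h(y)|\ge Mg_0/2$. Since $|h|\le5M$, the angle between $\eta'$ and $h(y)$ has cosine at least $g_0/10$.

The map $D\Psi(h)^{-1}$ multiplies the component along $h$ by $(1+|h|^2)^{3/2}$, and the orthogonal component by $(1+|h|^2)^{1/2}$. Hence the angle between $\eta$ and $f(y)$ is acute, with tangent at most $(10/g_0)/(1+M^2g_0^2/4)$. For large $M$ this angle is less than $\pi/2-\varphi$, which proves (19).

*The weights.* Consider the convex cone generated by the vectors $-\partial_v^2f(y)$, $v\in\mathbb Z^{4M}$. The point $e^{i\varphi}f(y)$ lies in its interior, since otherwise a separating vector $\eta$ would contradict (19). So the point is interior to a triangle whose vertices are finite nonnegative combinations of these vectors. This property survives small changes of the point and of the vectors.

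By periodicity and compactness, there are therefore $v^1,\dots,v^d\in\mathbb Z^{4M}$ and $\epsilon,A>0$ with the following property. For every $y$, if each $z_j$ is within $\epsilon$ of $-\partial^2_{v^j}f(y)$, then every point within $\epsilon$ of $e^{i\varphi}f(y)$ is a combination of $z_1,\dots,z_d$ with weights in $[0,A]$.

Apply this to the point $e^{i\varphi}f(y)-\pi_-\sum_jz_j$, with a small constant $\pi_->0$. We obtain

$$e^{i\varphi}f(y)=\sum_j\pi_jz_j,\qquad\pi_-\le\pi_j\le\pi_+:=A+\pi_-.\tag{20}$$

*The walk.* Let $\ell=2\pi/L$ and $F(x)=f(\ell\sum_jx_jv^j)$ for $x\in(\mathbb Z/L\mathbb Z)^d$. Note that $F(0)\ne0$. For all $L$ at least some $L_0$, the vectors

$$z_j(x)=\ell^{-2}\big(2F(x)-F(x+e_j)-F(x-e_j)\big)$$

are within $\epsilon$ of the corresponding vectors $-\partial^2_{v^j}f$. Let $\pi_j(x)$ be the weights given by (20).

Put $\sigma_0=1/(4d\pi_+)$. For $\sigma\in[\sigma_0/4,\sigma_0]$ set $p(\pm e_j|x)=\sigma\pi_j(x)$, so that $p(0|x)\ge1/2$. This is a grid world with $\lambda=\sigma_0\pi_-/4$ and $\mu=0$, and

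$$PF=(1-\sigma\ell^2e^{i\varphi})F.$$

As $L\ge L_0$ and $\sigma$ vary, $\sigma\ell^2$ covers an interval $(0,t_0]$. The conjugate eigenvalue occurs because $P$ is real, and $1$ is always an eigenvalue. ∎

For the rest of the proof let

$$\Sigma=[0,e^{i\varphi}]\cup[0,e^{-i\varphi}],\qquad\chi=\frac1{t_0(H-1)}.$$

By Lemma 5, for every $z\in\Sigma$ the number $1-\gamma+\gamma t_0z$ is an eigenvalue of $I-\gamma P$ for some instance. This expression vanishes at $z=-\chi$.

**Part (a).** With one action, $Q_k-Q^\star=q_k(I-\gamma P)(Q_0-Q^\star)$, where $q_k$ is a polynomial of degree at most $k$ with $q_k(0)=1$. The rewards are arbitrary, so $Q_0-Q^\star$ is arbitrary. The hypothesis therefore bounds the operator norm, and hence the spectral radius, of $q_k(I-\gamma P)$ by $1/2$.

The polynomial $q(z)=2q_k(1-\gamma+\gamma t_0z)$ thus satisfies $|q|\le1$ on $\Sigma$ and $q(-\chi)=2$. In particular $k\ge1$, which settles the case $\chi\ge1$.

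Let $\chi<1$. Bernstein's lemma [19] states that a polynomial of degree at most $k$ bounded by one on $[-1,1]$ is bounded by $(\varsigma+\sqrt{\varsigma^2-1})^k$ inside the ellipse with foci $\pm1$ and semi-major axis $\varsigma$. Apply it to one segment of $\Sigma$ with $\varsigma=3$. This gives $|q|\le6^k$ on the unit disc.

Let $\vartheta=\pi/(2\pi-2\varphi)$. The map $z\mapsto(-z)^\vartheta$ sends the sector $\{0<|z|<1,\ |\arg(-z)|<\pi-\varphi\}$ onto a half-disc. The circular arc therefore has harmonic measure $\frac4\pi\arctan\chi^\vartheta$ at $-\chi$. The function $\log|q|$ is subharmonic, and it is nonpositive on the straight sides of the sector. Hence

$$\log2\le\frac4\pi\,\chi^\vartheta\,k\log6,$$

so $k\ge0.3\chi^{-\vartheta}$.

**Part (b).** We may assume that $\varrho<1$ and $\chi<1/2$. Fix $\varrho'\in(\varrho,1)$. Write

$$\det(\zeta I-\mathbf A+z\,\mathbf b\mathbf c^\top)=\mathcal A(\zeta)+z\mathcal B(\zeta).$$

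Here $\mathcal A$ is monic of degree $p$, $\mathcal A(1)=0$, and $\deg\mathcal B<p$. When $z$ is an eigenvalue of $I-\gamma P$, all roots $\zeta$ have modulus at most $\varrho$. In particular $\mathcal B(1)\ne0$. Define

$$G(s)=\frac{-\mathcal A(\zeta)/\mathcal B(\zeta)-(1-\gamma)}{\gamma t_0},\qquad\zeta=\varrho'\,\frac{1+s}{1-s}.$$

Then $G$ is rational of degree at most $p$, and it omits $\Sigma$ on the half-plane $\operatorname{Re}s>0$. It has a pole at $s=1$, and $G(s_0)=-\chi$ at $s_0=(1-\varrho')/(1+\varrho')$. Let $s_1$ be the first point of $(s_0,1)$ at which $|G|=1/2$.

List the finite nonzero zeros and poles $z_j$ of $G$ with multiplicity. There are at most $2p$ of them. Put

$$W(r)=\sum_j\min\{r/|z_j|,\ |z_j|/r\},\qquad\text{so that}\qquad\int_0^\infty W(r)\frac{dr}r\le4p.$$

With $\epsilon=\varphi/10$, we claim that

$$r\frac d{dr}\log|G(r)|\le1+\frac{2W(r)}\epsilon\qquad(s_0\le r\le s_1).\tag{21}$$

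Suppose first that $W(r)\le\epsilon$. Factoring $G$ shows that $G(s)=c\,s^{\iota}e^{u(s)}$ near the circle $|s|=r$, where $\iota$ is an integer and $|u|,|su'|\le2W(r)$ on the circle. Thus $|G|\le e^{4\epsilon}/2<1$ there.

If $\iota\ge2$, the argument of $G$ would sweep an interval of length at least $2\pi-4\epsilon>2\pi-2\varphi$ along the open right half-circle. Then $G$ would meet $\Sigma$, which is impossible. So $\iota\le1$, and (21) follows in this case.

Suppose next that $W(r)>\epsilon$. Since $G$ omits $[0,e^{i\varphi}]$, the principal square root $\psi=\sqrt{G/(G-e^{i\varphi})}$ maps the right half-plane holomorphically into itself. The Schwarz–Pick lemma gives $r|\psi'(r)|\le\operatorname{Re}\psi(r)\le|\psi(r)|$. Hence

$$r\,|G'(r)/G(r)|\le2|G(r)-e^{i\varphi}|\le3,$$

and (21) follows again.

Integrating (21) against $dr/r$ from $s_0$ to $s_1<1$ gives

$$\log\frac1{2\chi}\le\log\frac1{s_0}+\frac{8p}\epsilon.$$

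Therefore $1-\varrho'\le2s_0\le4\chi e^{80p/\varphi}$. Letting $\varrho'\downarrow\varrho$ completes the proof. ∎
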